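\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}

\title{Learning Equilibria of Hidden Monotone Games\\
Without Knowing the Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some nonconvex games become monotone after a nonlinear change of variables,
but the general methods that exploit this structure need access to the
change of variables. This paper studies what is possible when the map is
smooth and unknown, and only gradients in the original parameters are
observed. For hidden convex--concave saddle point problems, we reach duality
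gap $\epsilon$ with $O(1/\epsilon)$ gradients, which is optimal even when
the map is the identity. For general-sum games, we obtain global linear
convergence under hidden strong monotonicity. Under mere monotonicity we
obtain the rate $O(1/\epsilon)$, provided each loss is hidden strongly
convex against one reference profile. These bounds are dimension-free and
allow arbitrarily strong nonlinearity. They depend on each player having a
separate map. If one unknown map is shared by all variables, every
randomized algorithm needs $2^{\Omega(d)}$ queries, even for a hidden
strongly monotone problem with constant accuracy and constant condition
numbers.
\end{abstract}

\section{Introduction}
Agents in adversarial training, multi-agent learning, and markets seldom
choose their strategies directly. They choose parameters, which a model or
an environment turns into strategies. The game between the strategies may be
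monotone, and hence tractable, while the game between the parameters is
nonconvex and gradient play cycles~\cite{vfp19}.

For a single agent this structure is called hidden convexity. Fatkhullin,
He, and Hu~\cite{fhh} showed that gradient methods find a global minimum
without any knowledge of the map, and they left the extension to saddle
point problems and games open~\cite[Sec.~7]{fhh}. The difficulty is that the
objective is no longer a Lyapunov function. Its usual replacement, the
distance to an equilibrium, has to be measured in a metric that the
algorithm cannot see.

We answer this question for exact gradients and maps with Lipschitz
Jacobian, apart from one case stated in Sec.~\ref{sec:open}. Let $L$ be the
Lipschitz constant of the observed gradients, $D$ the latent diameter, and
$\kappa$ the curvature of the map. No result requires $\kappa D$ to be
small.
\begin{enumerate}
\item A hidden $\sigma$-strongly monotone game with any number of players is
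solved to residual $\epsilon$ in
$O(\kappa DL^2/\sigma^2+(L/\sigma)\log(2LD/\epsilon))$ rounds. A merely
monotone game is solved in $O(1/\epsilon)$ rounds if each latent loss is
strongly convex against one known profile (Theorem~\ref{thm:anchor} and
Corollary~\ref{cor:game}).
\item Every hidden convex--concave problem is solved to duality gap
$\epsilon$ with $\mathrm{poly}(1+\kappa D)\,LD^2/\epsilon$ gradients
(Theorem~\ref{thm:zs}).
\item If the map may mix all the variables, then $2^{\Omega(d)}$ queries are
necessary, even when $L$, $D$, $\kappa$, $\sigma$, and $\epsilon$ are
absolute constants (Theorem~\ref{thm:lower}).
\end{enumerate}

Both algorithms use the fact that the observed field violates monotonicity
by an amount proportional to the residual, and they keep the residual small
throughout. The first follows a homotopy whose regularizer is built from the
players' own losses, so that it is convex in the unknown coordinates. The
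second moves a Euclidean regularizer along a two-level Lyapunov function.
The lower bound shows that any Lipschitz field pointing outward along a
hidden family of rays is hidden strongly monotone, and that such rays can be
threaded through a hard fixed point instance without being noticed.

\subsubsection*{Related Work}
Hidden convex minimization with an unknown map is studied in~\cite{fhh},
with functional constraints in~\cite{fhlw}, and with Lipschitz Jacobians
in~\cite{longtails}. Gradient descent--ascent in hidden games is analyzed
in~\cite{vfp19,vfp21}, where convergence needs strict convex--concavity and
a separate parameter block for each latent coordinate. For more general
maps, the methods of~\cite{mladenovic,sakos} precondition with the Jacobian
of the map, that of~\cite{dorazio} fits surrogate losses in the latent
space, and that of~\cite{kalogiannis} regularizes in the latent variables.
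Several of these works allow noise or over-parameterization, which we do
not, but they all use the map. Without it, linear convergence is known for
zero-sum games under a two-sided Polyak--\L{}ojasiewicz
condition~\cite{ykh}. We know of no earlier method that, without access to a
general map, converges globally in general-sum games or attains
$O(1/\epsilon)$ in the convex--concave case.

Several of our tools have precedents. The homotopy is Harsanyi's tracing
procedure~\cite{harsanyi}, and its $1/k$ schedule is that of anchored
extragradient methods~\cite{yoonryu}. The basic step is a variant of the
extragradient method~\cite{korpelevich} that reuses a normal vector, as
in~\cite{kovalev}. Decrease of the residual in the monotone case is proved
in~\cite{coz}. Our zero-sum Lyapunov function follows smoothed gradient
descent--ascent~\cite{smoothed,dsgda} and uses the saddle
envelope~\cite{grimmer}. Lemma~\ref{lem:tube} is a smooth version of the
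construction in~\cite{hpv} and of its Euclidean form in~\cite{rubinstein}.

\subsubsection*{Notation}
Norms are Euclidean or induced by the Euclidean norm. We write
$\partial c$ for the Jacobian of $c$, $\Ball(r)$ for the closed ball of
radius $r$ about $0$, and $t_+=\max\{t,0\}$. The projection onto $X$ is
$\Pi$, and $N_X(x)$ is the normal cone. The symbols $O$ and $\Omega$ hide
absolute constants in all formal statements.

\section{Extragradient Steps under a Hidden Map}
\label{sec:eg}
Let $X\subset\R^d$ be compact and convex with nonempty interior, and let
$F:X\to\R^d$. A field $G$ is $m$-strongly monotone if
$\ip{G(u)-G(u')}{u-u'}\geq m\|u-u'\|^2$, and monotone if this holds with
$m=0$.

\begin{assumption}
\label{as:hidden}
The field $F$ is $L$-Lipschitz and
\begin{align}
F(x)=\partial c(x)^{\top}G(c(x)),
\end{align}
where $c:X\to\R^d$ is $C^1$, the set $U=c(X)$ is convex with diameter at
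most $D$, and $G:U\to\R^d$ is monotone. For all $x,y\in X$,
\begin{align*}
\|c(x)-c(y)\|&\geq\|x-y\|,\\
\|\partial c(x)-\partial c(y)\|&\leq2\kappa\|x-y\|.
\end{align*}
\end{assumption}

The first inequality is the condition of~\cite{fhh} after rescaling $U$. An
algorithm knows $X$ and the constants, and it can evaluate $F$ on $X$. It
has no access to $c$ or $G$. Games have the following additional structure.

\begin{assumption}
\label{as:game}
We have $X=X_1\times\dots\times X_n$ and
$c(x)=(c_1(x_1),\dots,c_n(x_n))$. Player $i$ has the loss
$f_i=\ell_i\circ c$, where $\ell_i$ is $C^1$ and $G_i=\nabla_{u_i}\ell_i$.
Thus $F_i=\nabla_{x_i}f_i$.
\end{assumption}

For a field $T$, we call $(x,a)$ a \emph{$T$-pair} with \emph{residual} $a$
if $x\in X$ and $a-T(x)\in N_X(x)$. An \emph{$\epsilon$-solution} is an
$F$-pair with $\|a\|\leq\epsilon$. The Nash gap of a game is
\begin{align*}
\gap(x)=\sum_i\Big(f_i(x)-\min_{y_i\in X_i}f_i(y_i,x_{-i})\Big).
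\end{align*}
In a two-player zero-sum game it equals the duality gap.

\begin{lemma}
\label{lem:two}
Let Assumption~\ref{as:hidden} hold. Let $(x,a)$ be an $F$-pair, $y\in X$,
$u=c(x)$, and $u'=c(y)$. Then
\begin{align}
\ip{G(u)}{u'-u}&\geq-\|a\|\,\|u'-u\|,\label{eq:far}\\
\ip{G(u)}{u'-u}&\geq\ip{a}{y-x}-\kappa\|a\|\,\|y-x\|^2.\label{eq:near}
\end{align}
If $G$ is $m$-strongly monotone with $m\geq0$, any two $F$-pairs satisfy
\begin{align}
\label{eq:hypo}
\ip{a-a'}{x-x'}\geq\big(m-\kappa(\|a\|+\|a'\|)\big)\|x-x'\|^2.
\end{align}
Under Assumption~\ref{as:game}, we also have $\gap(x)\leq D\|a\|$.
\end{lemma}
\begin{proof}
We have $\|\partial c(x)^{-1}\|\leq1$ in the interior of $X$, and hence on
$X$. Let $v=\partial c(x)^{-1}(u'-u)$. Then $\|v\|\leq\|u'-u\|$, and
Taylor's formula gives $\|v-(y-x)\|\leq\kappa\|y-x\|^2$. The curve
$c^{-1}(u+t(u'-u))=x+tv+O(t^2)$ lies in $X$ for $t\in[0,1]$, so
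$\ip{a-F(x)}{v}\leq0$. Therefore
\begin{align*}
\ip{G(u)}{u'-u}=\ip{F(x)}{v}\geq\ip{a}{v},
\end{align*}
which gives \eqref{eq:far} and \eqref{eq:near}. Adding \eqref{eq:near} for
the two pairs gives \eqref{eq:hypo}. In a game, monotonicity makes $\ell_i$
convex in $u_i$, so $\gap(x)\leq\max_{u'\in U}\ip{G(u)}{u-u'}\leq D\|a\|$.
\end{proof}

Let $T$ be $L$-Lipschitz on $X$. Any $x\in X$ yields a $T$-pair by
\begin{align}
\label{eq:pg}
\begin{split}
x^+&=\Pi(x-T(x)/L),\\
a^+&=L(x-x^+)+T(x^+)-T(x),
\end{split}
\end{align}
with $\|a^+\|\leq2L\|x^+-x\|\leq2LD$. Given a $T$-pair $(x,a)$, our basic
step with $\eta=1/(4L)$ produces another one:
\begin{align}
\label{eq:eg}
\begin{split}
y&=\Pi(x-\eta a),\qquad x^+=\Pi(x-\eta T(y)),\\
a^+&=(x-x^+)/\eta+T(x^+)-T(y).
\end{split}
\end{align}
Lemma~\ref{lem:eg} needs strong monotonicity only between two consecutive
pairs. This matters because \eqref{eq:hypo} is useless at points with a
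large residual.

\begin{lemma}
\label{lem:eg}
The step \eqref{eq:eg} satisfies $\|a^+\|\leq2\|a\|$ and
$\|x^+-x\|\leq\|a\|/L$. If in addition
\begin{align}
\label{eq:local}
\ip{a^+-a}{x^+-x}\geq(m/2)\|x^+-x\|^2
\end{align}
for some $m\in(0,L]$, then $\|a^+\|\leq(1-m/(20L))\|a\|$.
\end{lemma}
\begin{proof}
Put $\delta=a^+-a$, $e=T(x^+)-T(y)$, and $g=(x-x^+)/\eta=a^+-e$. Since
$x^+\in X$,
\begin{align*}
\|x^+-y\|\leq\|x^+-x+\eta a\|=\eta\|e-\delta\|.
\end{align*}
Hence $\|e\|\leq(\|e\|+\|\delta\|)/4$, that is, $\|e\|\leq\|\delta\|/3$. It
follows that
\begin{align}
\|a^+\|^2&=\|a\|^2-\|\delta\|^2+2\ip{\delta}{e+g}\nonumber\\
&\leq\|a\|^2-\|\delta\|^2/3+2\ip{\delta}{g}.\label{eq:res}
\end{align}
As $N_X$ is monotone, $\ip{\delta}{x^+-x}\geq-L\|x^+-x\|^2$. Thus
\begin{align*}
2\ip{\delta}{g}\leq\|g\|^2/2\leq\tfrac34\|a^+\|^2+\|\delta\|^2/6,
\end{align*}
and \eqref{eq:res} gives $\|a^+\|\leq2\|a\|$. Then
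$\|g\|\leq\|a^+\|+\|\delta\|/3\leq3\|a\|$, which bounds $\|x^+-x\|$.

Under \eqref{eq:local} we have $2\ip{\delta}{g}\leq-m\eta\|g\|^2$. Since
$\|g\|^2\geq\|a^+\|^2/2-\|\delta\|^2/9$, inequality \eqref{eq:res} gives
$(1+m/(8L))\|a^+\|^2\leq\|a\|^2$. Finally, $(1+t/8)^{-1/2}\leq1-t/20$ on
$[0,1]$.
\end{proof}

\section{Equilibria of Hidden Monotone Problems}
\label{sec:main}
This section turns the local step of Sec.~\ref{sec:eg} into two globally
convergent methods, and then shows that Assumption~\ref{as:hidden} alone
admits no efficient method.

\subsection{General-Sum Games}
We call $R:X\to\R$ an \emph{anchor} with constants $\sigma\in(0,L]$ and
$B>0$ if $\nabla R$ is $L$-Lipschitz, $\|F-\nabla R\|\leq B$ on $X$, and
$R\circ c^{-1}$ is $\sigma$-strongly convex. Define
\begin{align*}
T_s=(1-s)F+s\nabla R,\quad\chi=1+\frac{8\kappa B}{\sigma},\quad
r=\frac{B}{\sigma\chi}.
\end{align*}
Let $m(s)=\sigma s$. If $G$ is known to be $\sigma$-strongly monotone, let
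$m(s)=\sigma$ instead. In both cases $T_s$ satisfies
Assumption~\ref{as:hidden} with an $m(s)$-strongly monotone latent field for
every $s\in[0,1]$.

The method sets $s_0=1$ and repeats \eqref{eq:pg} for $\nabla R$ until it
has a pair $(x_0,a_0)$ with $\|a_0\|\leq\sigma r$. Iteration $k$ applies
\eqref{eq:eg} for $T_{s_k}$ to $(x_k,a_k)$, obtains $(x_{k+1},a^+)$, and
sets
\begin{align}
\label{eq:trace}
\begin{split}
s_{k+1}&=\big(s_k-m(s_k)^2/(40L\sigma\chi)\big)_+,\\
a_{k+1}&=a^++(s_k-s_{k+1})(F-\nabla R)(x_{k+1}).
\end{split}
\end{align}
Then $(x_k,a_k)$ is a $T_{s_k}$-pair, and
$\hat a_k=a_k+s_k(F-\nabla R)(x_k)$ is a residual for $F$ at $x_k$.

\begin{theorem}
\label{thm:anchor}
Let Assumption~\ref{as:hidden} hold and let $R$ be an anchor. The
initialization takes $O((L/\sigma)\log(2+\chi LD/B))$ steps. With
$m(s)=\sigma s$, we have for $k\geq1$
\begin{align}
\label{eq:rate1}
\|\hat a_k\|\leq\frac{80\chi LB}{\sigma k}.
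\end{align}
If $G$ is $\sigma$-strongly monotone and $m(s)=\sigma$, we have for
$k\geq k_0=\lceil40\chi L/\sigma\rceil$
\begin{align}
\label{eq:rate2}
\|\hat a_k\|\leq B\big(1-\sigma/(20L)\big)^{k-k_0}.
\end{align}
\end{theorem}
\begin{proof}
A step \eqref{eq:pg} lowers $R$ by at least
$L\|x^+-x\|^2/2\geq\|a^+\|^2/(8L)$. Strong convexity and \eqref{eq:far},
applied to $\nabla R$, give
\begin{align*}
R(x^+)-\min R\leq\min\{\|a^+\|^2/(2\sigma),\,D\|a^+\|\}.
\end{align*}
So the excess $R-\min R$ is at most $2LD^2$ after one step, and each step
divides it by at least $1+\sigma/(4L)$. Since $\|a^+\|^2$ is at most $8L$
times the previous excess, the first claim follows.

Write $m_k=m(s_k)$, and note that $8\kappa r\leq1$ and $\sigma r\leq B$. We
show by induction that $\|a_k\|\leq rm_k$. By Lemma~\ref{lem:eg},
\begin{align*}
\kappa(\|a_k\|+\|a^+\|)\leq3\kappa rm_k\leq m_k/2,
\end{align*}
so \eqref{eq:hypo} for $T_{s_k}$ implies \eqref{eq:local} with $m=m_k$. The
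decrement $h=s_k-s_{k+1}$ satisfies $2hB\leq rm_k^2/(20L)$. Therefore
\begin{align*}
\|a_{k+1}\|&\leq rm_k-rm_k^2/(20L)+hB\\
&\leq r(m_k-\sigma h)\leq rm_{k+1}.
\end{align*}

If $m(s)=\sigma s$, then $s_k>0$ and
$1/s_{k+1}\geq1/s_k+\sigma/(40\chi L)$. Together with
$\|\hat a_k\|\leq(\sigma r+B)s_k\leq2Bs_k$, this gives \eqref{eq:rate1}. If
$m(s)=\sigma$, then $s_k=0$ for $k\geq k_0$, and $\|a_{k_0}\|\leq B$. Each
later step contracts the residual by Lemma~\ref{lem:eg}, which gives
\eqref{eq:rate2}.
\end{proof}

A Euclidean quadratic need not be an anchor, since it may be nonconvex in
the latent variables. A game, however, supplies its own anchor. In a
\emph{round}, every player evaluates its own gradient at one profile of its
choice.

\begin{corollary}
\label{cor:game}
Let Assumptions~\ref{as:hidden} and~\ref{as:game} hold, and let
$\sigma\leq L$ and $\epsilon\leq LD$. Suppose that, for one known
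$x^\circ\in X$, every $\ell_i(\cdot,c(x^\circ)_{-i})$ is $\sigma$-strongly
convex. Then an $\epsilon$-solution is found in
\begin{align*}
O\Big(\frac{L}{\sigma}\Big(1+\frac{\kappa DL}{\sigma}\Big)
\frac{LD}{\epsilon}\Big)
\end{align*}
rounds. If $G$ is $\sigma$-strongly monotone, then every $x^\circ$
qualifies, and the number of rounds is
\begin{align*}
O\Big(\frac{\kappa DL^2}{\sigma^2}
+\frac{L}{\sigma}\log\frac{2LD}{\epsilon}\Big).
\end{align*}
\end{corollary}
\begin{proof}
Take $R(x)=\sum_if_i(x_i,x^\circ_{-i})$. Because $c$ acts player by player,
$R\circ c^{-1}$ is $\sigma$-strongly convex. Block $i$ of $\nabla R(x)$ is
$F_i(x_i,x^\circ_{-i})$, so $\nabla R$ is $L$-Lipschitz and costs one round.
Since $\nabla R(x^\circ)=F(x^\circ)$, we may take $B=2LD$. Now apply
Theorem~\ref{thm:anchor}.
\end{proof}

\subsection{Two-Player Zero-Sum Games}
We now let $n=2$ and $f=f_1=-f_2$, and assume no strong convexity. This
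includes the hidden bilinear games $f=\ip{c_1(x_1)}{Ac_2(x_2)}$. The next
lemma computes a Euclidean proximal point from a warm start.

\begin{lemma}
\label{lem:prox}
Let Assumption~\ref{as:hidden} hold, and let $z\in X$ and $\mu,r>0$ with
$60\kappa r\leq1$. Let $(x^0,a)$ be an $F$-pair with $\|x^0-z\|\leq r$ and
$\|a\|\leq\mu r$. Iterate \eqref{eq:eg} for $T=F+\mu(\cdot-z)$, with $L+\mu$
in place of $L$, from the $T$-pair $(x^0,b^0)$ with $b^0=a+\mu(x^0-z)$. Then
the pairs $(x^k,b^k)$ converge to a $T$-pair $(x^*,0)$, and
\begin{gather*}
\|b^k\|\leq2\mu r\Big(1-\frac{\mu}{20(L+\mu)}\Big)^k,\\
\|x^k-x^*\|\leq2\|b^k\|/\mu,\qquad\|x^*-z\|\leq5r.
\end{gather*}
\end{lemma}
\begin{proof}
Call a $T$-pair $(x,b)$ \emph{near} if $\|b\|\leq4\mu r$ and
$\|x-z\|\leq11r$. Its residual for $F$ is $b-\mu(x-z)$, of norm at most
$15\mu r$. By \eqref{eq:hypo} with $m=0$, two near pairs satisfy
\begin{align}
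\label{eq:nearpairs}
\ip{b-b'}{x-x'}\geq(\mu/2)\|x-x'\|^2,
\end{align}
and hence $\|x-x'\|\leq2\|b-b'\|/\mu$.

Suppose $\|b^k\|\leq2\mu r$ and $\|x^k-x^0\|\leq8r$, as holds for $k=0$. By
the first part of Lemma~\ref{lem:eg}, the next pair is near. By
\eqref{eq:nearpairs} and the second part, the residual contracts by the
stated factor. Comparing with $(x^0,b^0)$ then gives
$\|x^{k+1}-x^0\|\leq8r$, which closes the induction. By
\eqref{eq:nearpairs} the iterates form a Cauchy sequence, and their limit is
a $T$-pair because $N_X$ has a closed graph. The last two bounds also follow
from \eqref{eq:nearpairs}.
\end{proof}

The method uses the lengths
\begin{align*}
\theta=\frac{D}{(1+1500\kappa D)^2},\quad\tau=\frac{\theta^2}{20D},\quad
r=25\sqrt{\theta D},
\end{align*}
which satisfy $60\kappa r\leq1$ and $\tau\leq\theta/20$. A \emph{stage} with
weight $\mu$ receives an $F$-pair $(x,a)$ with $\|a\|\leq6\mu\theta$, sets
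the center $z=x$, and repeats the following.
\begin{enumerate}
\item Run Lemma~\ref{lem:prox} until $\|b^k\|\leq\mu\tau/2$, and replace
$(x,a)$ by the $F$-pair $(x^k,b^k-\mu(x^k-z))$.
\item If $\|x_2-z_2\|\geq3\tau$, set $z_2=x_2$. Otherwise, if
$\|x_1-z_1\|\geq2\theta$, set $z_1=x_1$. Otherwise, return $(x,a)$.
\end{enumerate}
A returned pair has $\|a\|\leq\mu(\tau/2+3\tau+2\theta)\leq3\mu\theta$, so
it is a valid input for the weight $\mu/2$. We start from \eqref{eq:pg} with
$\mu=LD/(3\theta)$, halve $\mu$ between stages, and stop after the first
stage with $3\mu\theta\leq\epsilon$.

\begin{theorem}
\label{thm:zs}
Let Assumptions~\ref{as:hidden} and~\ref{as:game} hold with $n=2$ and
$f_1=-f_2$. Let $K=1+\kappa D$ and $\epsilon\leq LD$. The method returns an
$\epsilon$-solution, whose duality gap is at most $D\epsilon$, after
\begin{align}
\label{eq:zs}
O\Big(K^4\log(2K)\Big(\frac{LD}{\epsilon}
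+K^2\log\frac{2LD}{\epsilon}\Big)\Big)
\end{align}
evaluations of $F$.
\end{theorem}
\begin{proof}
Fix a stage. With $p'\in X_1$ and $q'\in X_2$, define
$\Phi(p')=\max_{q'}f(p',q')$, $\Phi^*=\min\Phi$, and
\begin{align*}
E(z)&=\min_{p'}\big\{\Phi(p')+\tfrac\mu2\|p'-z_1\|^2\big\},\\
P(z)&=\max_{q'}\min_{p'}\big\{f(p',q')+\tfrac\mu2\|p'-z_1\|^2\\
&\hspace{9.5em}-\tfrac\mu2\|q'-z_2\|^2\big\}.
\end{align*}
We have $P\leq E$ and $\Phi^*\leq E$, so the Lyapunov function
\begin{align*}
V=(E-P)+9(E-\Phi^*)
\end{align*}
is nonnegative. Also $E\leq\Phi(z_1)$, while $P$ and $\Phi^*$ are at least
$\min f(\cdot,z_2)$. By Lemma~\ref{lem:two}, the stage thus starts with
\begin{align}
\label{eq:V0}
V\leq10\gap(z)\leq60\mu\theta D.
\end{align}
The hypotheses of Lemma~\ref{lem:prox} also hold at the start. We show that
each update of $z$ preserves them and lowers $V$ by at least $\mu\tau^2$.

\emph{The proximal point is a global saddle point.} Let $x^*=(p,q)$ be the
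limit in Lemma~\ref{lem:prox}, so the computed point has
$\|x-x^*\|\leq\tau$. Put $s=\|p-z_1\|$, $t=\|q-z_2\|$, and $f^*=f(p,q)$. The
residual of $x^*$ for $F$ is $\mu(z-x^*)$, and
$\kappa s,\kappa t\leq5\kappa r\leq1/4$. Latent convexity and
\eqref{eq:near}, applied to player~1 with $q$ frozen, give for all $p'$
\begin{align}
\label{eq:p1}
f(p',q)\geq f^*+\mu\ip{z_1-p}{p'-p}-\tfrac\mu4\|p'-p\|^2.
\end{align}
Equivalently,
\begin{align}
\label{eq:p2}
f(p',q)+\tfrac\mu2\|p'-z_1\|^2\geq f^*+\tfrac\mu2s^2+\tfrac\mu4\|p'-p\|^2.
\end{align}
The same argument for player~2 gives
$f(p,q')-\frac\mu2\|q'-z_2\|^2\leq f^*-\frac\mu2t^2$ for all $q'$. These two
inequalities, and \eqref{eq:far} for player~2, yield
\begin{align}
\label{eq:p3}
P=f^*+\tfrac\mu2(s^2-t^2),\qquad\Phi(p)\leq f^*+\mu tD.
\end{align}

\emph{The proximal point stays close to the center.} Let $\hat p$ attain
$E$. Then $\frac\mu2\|\hat p-z_1\|^2\leq E-\Phi^*$, and \eqref{eq:p2} gives
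\begin{align}
\label{eq:p4}
E\geq f^*+\tfrac\mu2s^2+\tfrac\mu4\|\hat p-p\|^2.
\end{align}
By \eqref{eq:p3}, this says
$E-P\geq\frac\mu2t^2+\frac\mu4\|\hat p-p\|^2$. Since
$s^2\leq2\|\hat p-z_1\|^2+2\|\hat p-p\|^2$, we obtain
\begin{align*}
\mu(s^2+t^2)\leq4(E-\Phi^*)+8(E-P)\leq8V.
\end{align*}
As $V$ has not increased, \eqref{eq:V0} gives
$\|x^*-z\|\leq22\sqrt{\theta D}$. Hence $\|x-z\|\leq r$ and
$\|a\|\leq\mu(22\sqrt{\theta D}+3\tau/2)\leq\mu r$. An update of $z$ only
reduces $\|x-z\|$, so Lemma~\ref{lem:prox} applies again.

\emph{Update of $z_2$.} Here $t\geq2\tau$ and $E$ is unchanged. Choosing
$q'=q$ and using \eqref{eq:p2}, the new value of $P$ is at least
$f^*+\frac\mu2(s^2-\tau^2)$. So $V$ falls by at least
$\frac\mu2(t^2-\tau^2)\geq\mu\tau^2$.

\emph{Update of $z_1$.} Here $t\leq4\tau$ and $s\geq\theta\geq20\tau$. By
\eqref{eq:p3}, the new value of $E$ is at most
\begin{align*}
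\Phi(p)+\tfrac\mu2\tau^2\leq f^*+\mu(4\tau D+\tau^2/2)\leq
f^*+\tfrac\mu4s^2.
\end{align*}
By \eqref{eq:p4}, $E$ therefore falls by at least $\mu s^2/4$. With
$\varrho=\|p'-p\|$, inequality \eqref{eq:p1} gives
\begin{align*}
f(p',q)+\tfrac\mu2\|p'-x_1\|^2
&\geq f^*-\mu(s+\tau)\varrho+\tfrac\mu4\varrho^2\\
&\geq f^*-\mu(s+\tau)^2.
\end{align*}
So $P$ falls by at most $\mu(s+\tau)^2+\mu s^2/2\leq2\mu s^2$. Thus
$V=10E-P-9\Phi^*$ falls by at least $\mu s^2/2\geq\mu\tau^2$.

\emph{Total cost.} A stage makes at most $60\theta D/\tau^2=O(K^6)$ updates.
Each call of Lemma~\ref{lem:prox} takes $O((1+L/\mu)\log(2K))$ steps. The
last weight is at least $\epsilon/(6\theta)$, so the sum of $1+L/\mu$ over
all stages is $O(\log(2LD/\epsilon)+L\theta/\epsilon)$. Since
$\theta\leq D/K^2$, we obtain \eqref{eq:zs}.
\end{proof}

\subsection{Shared Parameterizations}
If a single parameter vector determines all the strategies, as in the hidden
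monotone variational inequalities of~\cite{dorazio}, only
Assumption~\ref{as:hidden} remains. We need two lemmas to show that this
case is intractable. The first makes an outward-pointing field strongly
monotone by compressing the radius.

\begin{lemma}
\label{lem:radial}
Let $Y$ be closed and convex with $\Ball(1)\subset Y\subset\Ball(6)$. Let
$H:Y\to\R^d$ be $L_H$-Lipschitz, with $H(y)=y$ for $\|y\|\leq1/2$ and
$\ip{H(y)}{y}\geq\nu$ for $\|y\|\geq1/2$, where $\nu\in(0,1/4]$. Define
\begin{gather*}
\Lambda=12(2L_H+1)/\nu,\qquad p(\rho)=(1-e^{-\Lambda\rho})/\Lambda,\\
S(y)=p(\|y\|)\,y/\|y\|,\qquad S(0)=0.
\end{gather*}
Then $S(Y)$ is convex, and $H=\partial S^{\top}(G\circ S)$ for a
$1$-strongly monotone $G$. On $\Ball(6)$, the map $S$ is bi-Lipschitz and
$\partial S$ is Lipschitz, with constants depending only on $\Lambda$.
\end{lemma}
\begin{proof}
With $\rho=\|y\|$, we have
\begin{align*}
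\partial S=(p/\rho)I+(p'-p/\rho)\,yy^{\top}/\rho^2.
\end{align*}
Its eigenvalues lie in $[e^{-6\Lambda},1]$ on $\Ball(6)$. Both scalar
coefficients are smooth in $\rho$, and the second vanishes at $0$. Since $S$
maps $\Ball(6)$ bijectively onto a ball, the last claim follows. The
identity for $H$ now defines $G$.

Let $u(t)$ traverse the segment between two distinct points of $S(Y)$ at
constant speed, and let $y(t)=S^{-1}(u(t))\in\Ball(6)$. This curve lies in a
plane through $0$. Where $y\neq0$, write $(\rho,\varphi)$ for its polar
coordinates. The equation $\ddot u=0$ reads
\begin{align*}
p'\ddot\rho+p''\dot\rho^2=p\dot\varphi^2,\qquad
p\ddot\varphi+2p'\dot\rho\dot\varphi=0.
\end{align*}
We have $p''=-\Lambda p'$ and $p/p'\geq\rho+\Lambda\rho^2/2$. Hence the
radial and angular components of $\ddot y$ satisfy
\begin{align*}
\ddot\rho-\rho\dot\varphi^2
&=\Lambda\dot\rho^2+(p/p'-\rho)\dot\varphi^2\geq\Lambda\|\dot y\|^2/2,\\
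|\rho\ddot\varphi+2\dot\rho\dot\varphi|
&=2|\dot\rho\dot\varphi|(1-\rho p'/p)\leq\|\dot y\|^2/\rho.
\end{align*}
In particular $\ip{y}{\ddot y}\geq0$, and every $w$ with $\ip{w}{y}\geq0$
obeys
\begin{align}
\label{eq:acc}
\ip{w}{\ddot y}\geq\big(\Lambda\ip{w}{y}/2-\|w\|\big)\|\dot y\|^2/\rho.
\end{align}

The set $Y$ is an intersection of half-spaces $\ip{w}{y}\leq h$ with
$\|w\|=1$ and $h\geq1$. If $y(t)$ left one of them, $\ip{w}{y(t)}$ would
have an interior maximum larger than $1$. This contradicts \eqref{eq:acc},
as $\Lambda>2$. So $S(Y)$ is convex.

The function $\ip{G(u)}{\dot u}=\ip{H(y)}{\dot y}$ is Lipschitz in $t$.
Where $0<\rho<1/2$, its derivative is
$\|\dot y\|^2+\ip{y}{\ddot y}\geq\|\dot y\|^2$. Where $\rho\geq1/2$, we use
\eqref{eq:acc} and $\|H(y)\|\leq L_H\rho$ to bound it below almost
everywhere by
\begin{align*}
(-L_H+\Lambda\nu/12-L_H)\|\dot y\|^2=\|\dot y\|^2.
\end{align*}
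Since $\|\dot y\|\geq\|\dot u\|$, integration shows that $G$ is $1$-strongly
monotone.
\end{proof}

The second lemma provides a field whose approximate zeros are hard to find.
It follows the design of~\cite{hpv,rubinstein}. We include a proof because
we need dimension-free bounds on second derivatives.

\begin{lemma}
\label{lem:tube}
There are absolute constants $\epsilon_0\in(0,1/2]$ and $C_0$ with the
following property. For all integers $k,N\geq1$ there is a random $C^2$ map
$W:\R^{16k+1}\to\R^{16k+1}$ that vanishes outside $\Ball(4)$ and is bounded
by $C_0$ together with its first two derivatives. Any algorithm that makes
$N$ queries in $\Ball(5)$ to $\omega(\xi)=\xi+W(\xi)$ sees
$\|\omega\|\geq2\epsilon_0$ at all of them, except with probability
$O(N^2e^{-k/800})$.
\end{lemma}
\begin{proof}
We use the standard bound~\cite{ball}
\begin{align}
\label{eq:cap}
\Pr\big[|\ip{v}{\xi}|>t\|\xi\|\big]\leq2e^{-kt^2/2}
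\end{align}
for a uniform unit vector $v$ in a subspace of dimension at least $k$.

\emph{The curve.} Split $\R^{16k+1}$ into a line spanned by a unit vector
$v_0$ and $16$ blocks of dimension $k$, all mutually orthogonal. Let
$M=N+3$. For $3\leq j\leq M+1$, draw $v_j$ independently and uniformly from
the unit sphere of block $j\bmod16$. Let $\mathcal E$ be the event that
$|\ip{v_i}{v_j}|\leq1/16$ for all $i\neq j$. Set $W=0$ if $\mathcal E$
fails.

Fix a smooth even $\psi:\R\to[0,1]$ that is positive exactly on $(-2,2)$,
with $\psi'>0$ on $(-2,0)$ and $\psi(-1)=1/2$. Fix a smooth nondecreasing
$\phi$ with $\phi(t)=t$ for $t\leq2$ and $\phi(t)=3$ for $t\geq3$. Define
\begin{align*}
\gamma(t)=\phi(t)v_0+\sum_{j\geq3}\psi(t-j)v_j,\qquad t\in[-3,M].
\end{align*}
At most four terms of the sum are nonzero, so $\|\gamma\|\leq\sqrt{13}$.
Moreover,
\begin{align}
\label{eq:corr}
\ip{\gamma(t)}{v_j}\geq1/2\quad\text{for }t\geq2,\
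j=\max\{3,\lceil t\rceil\}.
\end{align}
On $\mathcal E$, it follows that $\|\gamma(t)-\gamma(t')\|\geq1/4$ whenever
$|t-t'|\geq5$. The speed $\|\gamma'\|$ is at least an absolute constant: use
the $v_0$ coordinate if $t\leq2$, and otherwise a $v_j$ with
$t-j\in[-3/2,-1/2]$.

An arc of parameter length at most $10$ involves only orthonormal vectors.
It is embedded, because the last nonzero coordinate determines $t$. By
periodicity it is congruent to part of one fixed smooth compact embedded
arc, which does not depend on $k$ or $N$. Apply the tubular neighborhood
theorem to that arc, and note that additional orthogonal coordinates do not
change nearest points. We obtain an absolute $h\in(0,1/40)$ such that each
$\xi$ within $5h$ of $\gamma$ has a unique nearest point $\gamma(t(\xi))$.
The function $t(\xi)$ is continuous. Where $t(\xi)\in(-3,M)$ it is smooth,
its first two derivatives are bounded by absolute constants, and
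$n=\xi-\gamma(t)$ is orthogonal to $\gamma'(t)$.

\emph{The field.} Let $C_1$ be an absolute constant with
$C_1\|\gamma'\|\geq5$. Fix smooth cutoffs, with derivatives bounded by
absolute constants, as follows.
\begin{itemize}
\item $\alpha\in[0,1]$ equals $1$ on $[0,2h]$ and $0$ on $[3h,\infty)$.
\item $\beta$ equals $-1$ on $[0,h]$ and $C_1$ on $[2h,3h]$. It is
nonnegative on $[3h,4h]$ and zero on $[4h,\infty)$.
\item $\eta\in[0,1]$ equals $1$ on $[-1,M-2]$ and $0$ outside $(-2,M-1)$.
\end{itemize}
Within distance $4h$ of the curve, set
\begin{align}
\label{eq:W}
W(\xi)=\eta(t)\big(\beta(\|n\|)\gamma'(t)-\alpha(\|n\|)\gamma(t)\big),
\end{align}
and set $W=0$ elsewhere. This map has the claimed support and regularity.

Outside the tube, $\|\omega\|=\|\xi\|\geq4h$, because $\gamma(0)=0$. If
$t\leq-2$, then $\|\omega\|=\|\xi\|\geq1$. If $-2<t\leq1$, then
\begin{align*}
\omega=n+\big(t(1-\eta\alpha)+\eta\beta\big)v_0.
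\end{align*}
Either $\|n\|\geq h$, or the coefficient of $v_0$ is $t(1-\eta)-\eta\leq-1$.
If $1\leq t\leq M-2$, then $\omega=n+(1-\alpha)\gamma+\beta\gamma'$, and
there are three cases.
\begin{itemize}
\item If $\|n\|\leq2h$, then
$\|\omega\|^2=\|n\|^2+\beta^2\|\gamma'\|^2\geq\min\{h,\|\gamma'\|\}^2$.
\item If $2h\leq\|n\|\leq3h$, then $\|\omega\|\geq5-\sqrt{13}-3h\geq1$.
\item If $\|n\|\geq3h$, then $\ip{\omega}{v_0}\geq\phi(t)-4h\geq1/2$.
\end{itemize}
So $\|\omega\|\geq2\epsilon_0$ for an absolute $\epsilon_0$, except in the
part of the tube with $t>M-2$.

\emph{The queries.} Fix the random bits of the algorithm. Consider a
modified run in which query $i$ is answered by applying \eqref{eq:W} to the
arc $t\leq i+1$ only, with ties broken by a fixed rule. This arc involves
only $v_j$ with $j\leq i+2$. Hence the $i$th query $\xi_i$ of the modified
run is independent of $v_j$ for $j\geq i+2$. By \eqref{eq:cap}, except with
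probability $O(N^2e^{-k/800})$, the event $\mathcal E$ holds and
$|\ip{\xi_i}{v_j}|\leq1/4$ for all $i\leq N$ and $j\geq i+2$. By
\eqref{eq:corr}, $\xi_i$ is then at distance at least $1/4>4h$ from every
$\gamma(t)$ with $t>i+1$. So the modified run equals the true run, and no
query lies in the part of the tube with $t>N+1=M-2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
There are absolute constants $L,D,\kappa,\sigma,\epsilon_0,c_0>0$ such that
the following holds for all large $d$, with $X\subset\R^d$ a product of two
balls. For every randomized algorithm that evaluates $F$ at most $e^{c_0d}$
times, there is an $F$ satisfying Assumption~\ref{as:hidden}, with $G$
$\sigma$-strongly monotone, on which it fails with probability at least
$1/2$. Here failure means that its output has no residual of norm at most
$\epsilon_0$ and is at distance at least $1/2$ from the unique solution.
\end{theorem}
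\begin{proof}
Let $k=\lfloor(d-1)/17\rfloor$ and $x=(\xi,z)\in X=\Ball(5)\times\Ball(2)$,
where $\xi\in\R^{16k+1}$ and $z$ has the remaining dimension, which is at
least $k$. Take $W$ and $\omega$ from Lemma~\ref{lem:tube} with
$N=\lfloor e^{c_0d}\rfloor+1$. Independently draw a uniform unit vector
$\mathsf e$ in the $z$ space, and write $s=\ip{z}{\mathsf e}$.

Let $\delta\in(0,1/4)$ be a small absolute constant. Fix a smooth
$g:\R\to[0,1]$ that equals $1$ on $[-\delta,\delta]$ and $0$ outside
$(-2\delta,2\delta)$. Define
\begin{align*}
\vartheta(\xi,z)&=1-g(2s)\min\big\{1,(\|\omega(\xi)\|/\epsilon_0-1)_+\big\},\\
F(\xi,z)&=\big(\xi+g(s)W(\xi),\ z+\vartheta(\xi,z)\,\mathsf e\big).
\end{align*}
This field is Lipschitz with an absolute constant, and it vanishes at
$(0,-\mathsf e)$.

\emph{$F$ is hidden strongly monotone.} Let
$b(s)=\int_{-\infty}^sg\in[0,4\delta]$ and define the shear
\begin{align*}
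\Sigma(\zeta,z)=\big(\zeta+b(s)W(\zeta),\ z\big).
\end{align*}
Take $4\delta C_0\leq1/2$. For each $z$, the first component is the identity
plus a contraction that vanishes outside $\Ball(4)$. Hence $\Sigma$ maps $X$
bijectively onto itself. Its Jacobian is block triangular, and both
$\partial\Sigma$ and its inverse are bounded and Lipschitz with absolute
constants.

The set $Y=X+(0,\mathsf e)$ lies between $\Ball(1)$ and $\Ball(6)$. For
$y=(\zeta,z+\mathsf e)\in Y$, let $(\xi,z)=\Sigma(\zeta,z)$ and
\begin{align*}
H(y)=\partial\Sigma(\zeta,z)^{\top}F(\xi,z).
\end{align*}
Then $H$ is Lipschitz with an absolute constant. If $s\leq-2\delta$, then
$b=g=0$ and $\vartheta=1$, so $H(y)=y$. This covers $\|y\|\leq1/2$.

Now let $s>-2\delta$. The second block of $\partial\Sigma\,y$ is
$z+\mathsf e$. Since $\|\xi-\zeta\|=O(\delta)$ and $g(s)|s|\leq2\delta$, its
first block is
\begin{align*}
\zeta+b\,\partial W(\zeta)\zeta+g(s)(1+s)W(\zeta)=F_\xi+O(\delta),
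\end{align*}
where $F_\xi=\xi+g(s)W(\xi)$. Therefore
\begin{align*}
\ip{H(y)}{y}\geq\|F_\xi\|^2+(s+\vartheta)(s+1)-O(\delta).
\end{align*}
If $\vartheta=1$, the right side is at least $1-O(\delta)$. If
$\vartheta<1$, then $|s|\leq\delta$ and
$\|F_\xi\|=\|\omega(\xi)\|>\epsilon_0$, so it is at least
$\epsilon_0^2-O(\delta)$. For a small enough absolute $\delta$,
Lemma~\ref{lem:radial} thus applies with $\nu=\epsilon_0^2/2$. Set
\begin{align*}
c(x)=C\,S\big(\Sigma^{-1}(x)+(0,\mathsf e)\big),
\end{align*}
where the absolute constant $C$ is large enough that $c$ does not decrease
distances. By the chain rule, Assumption~\ref{as:hidden} holds with absolute
constants and a $C^{-2}$-strongly monotone latent field. By \eqref{eq:hypo},
$(0,-\mathsf e)$ is the only solution.

\emph{The solution cannot be found.} Run the algorithm on
$F^0(\xi,z)=(\omega(\xi),z)$, and count its output as a last query. This run
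is independent of $\mathsf e$. By Lemma~\ref{lem:tube} and \eqref{eq:cap},
all its queries satisfy
\begin{align}
\label{eq:visible}
\|\omega(\xi)\|\geq2\epsilon_0,\qquad|s|\leq\delta/2,
\end{align}
except with probability $O(N^2e^{-k/800}+Ne^{-k\delta^2/32})$. This is below
$1/2$ for small $c_0$ and large $d$. Wherever \eqref{eq:visible} holds we
have $F=F^0$, so the run on $F$ is identical.

At the output, $|s|\leq\delta/2$ gives the distance bound. If $\|\xi\|<5$,
the first block of any residual is $\omega(\xi)$. If $\|\xi\|=5$, that block
is $(1+t)\xi$ with $t\geq0$. In both cases its norm is at least
$2\epsilon_0$. Averaging over $W$ and $\mathsf e$ gives a fixed instance
with the claimed failure probability.
\end{proof}

\begin{remark}
The hardness comes entirely from not knowing the geometry. Given gradients
of the single function $\|c(x)\|^2$, Theorem~\ref{thm:anchor} solves the
same instances with $O(1+\log(1/\epsilon))$ queries.
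\end{remark}

\section{Applications and Additional Remarks}
\subsection{Further Classes of Games}
\subsubsection{Coordinatewise Maps}
Suppose $X$ is a box and $c$ acts on each scalar coordinate separately, with
$1\leq|c_j'|\leq C$. Take $\lambda>0$ with $\lambda\geq4\kappa$. The second
derivative of $\cosh(\lambda x_j)$ with respect to $u_j$ is, almost
everywhere,
\begin{align*}
\frac{\lambda^2\cosh(\lambda x_j)-\lambda\sinh(\lambda x_j)\,c_j''/c_j'}
{(c_j')^2}\geq\frac{\lambda^2}{2C^2}.
\end{align*}
A multiple of $\sum_j\cosh(\lambda x_j)$ is therefore an anchor. So
\eqref{eq:rate1} applies to every monotone $G$, with constants exponential
in $\lambda\max_{x\in X}\|x\|_\infty$.

\subsubsection{Socially Convex Games}
Suppose $\sum_i\ell_i$ is convex, and each $\ell_i$ is convex in $u_i$ and
concave in $u_{-i}$~\cite{evendar}. Zero-sum polymatrix games are an
example. Then $\sum_i(f_i(x)-f_i(y_i,x_{-i}))$ is hidden convex in $x$ and
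hidden concave in $y$. Its maximum over $y$ is $\gap(x)$, whose minimum is
zero because the latent game has an equilibrium. If the full gradients of
the $f_i$ are Lipschitz and available, Theorem~\ref{thm:zs} thus gives Nash
gap $\epsilon$ at rate $O(1/\epsilon)$ without an anchor.

\subsection{Optimality and the Remaining Case}
\label{sec:open}
Even when $c$ is the identity, deterministic first-order methods in high
dimension need $\Omega(LD^2/\epsilon)$ gradients for duality gap
$\epsilon$~\cite{ouyang}. Under strong convexity--concavity they need
$\Omega((L/\sigma)\log(1/\epsilon))$~\cite{zhz}. The dependence on
$\epsilon$ in Theorem~\ref{thm:zs}, and the logarithmic term in
Corollary~\ref{cor:game}, are therefore optimal for such methods. We have
not optimized the absolute constants or the dependence on $\kappa D$.

One case remains open. It is that of a general-sum game that is merely
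monotone, is not socially convex, and has no available anchor. Our
algorithms do not cover it. Neither does Theorem~\ref{thm:lower}, whose map
is not separated across players.

\section{Conclusion}
Hidden convex--concave problems and hidden strongly monotone games can be
solved from gradients alone, with the same dependence on accuracy as their
convex counterparts and with no dependence on dimension. What makes this
possible is that each player has its own parameterization. With a shared
parameterization, the same smoothness and strong monotonicity assumptions
leave the problem exponentially hard, although hidden convex minimization
remains tractable. Noisy gradients and over-parameterized maps are natural
next steps.

\end{document}
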